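# A sharp threshold for the tightness of set partitioning and $p$-step formulations in random Euclidean vehicle routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-step formulations of the capacitated vehicle routing problem range from the vehicle flow model to the set partitioning model, which has the strongest linear relaxation in the family. Consider $n$ unit-demand customers placed independently and uniformly in a square, with a fixed depot and an unlimited fleet. The set partitioning relaxation is known to be asymptotically tight when the capacity $Q$ is $o(\sqrt n)$. In this paper, we prove the converse. For every fixed $a>0$, if $Q\ge a\sqrt n$, then with probability exponentially close to one the set partitioning bound, and hence every $p$-step bound, misses the optimal value by a fixed positive fraction. The gap survives the addition of all rounded capacity inequalities. On these instances, every branch-and-price tree that uses these relaxations and branches on arcs between customers has $2^{\Omega(\sqrt n)}$ leaves. The constants are not explicit.

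## 1 Introduction

Exact methods for the capacitated vehicle routing problem (CVRP) depend on good lower bounds. The leading methods use the set partitioning (SP) formulation, which has one variable per route. They work well when routes are short and much less well when routes are long.

Munari, Dollevoet and Spliet [13] proposed the $p$-step formulations as a possible remedy. Their variables represent partial paths with $p$ arcs, so that $p=1$ gives the vehicle flow formulation and $p=n+1$ gives the SP formulation. They asked whether some $p$ combines a strong relaxation with good performance, and the family was studied further in [2]. Since no member is stronger than the SP formulation, a prior question is whether that formulation is itself strong when routes are long.

For short routes the answer is classical. Bramel and Simchi-Levi [1] proved that the relative gap of the SP relaxation vanishes on random instances with fixed capacity. For unit demands, the bounds of Haimovich and Rinnooy Kan [7] give the same conclusion whenever $Q=o(\sqrt n)$. We show that this condition is also necessary for uniformly distributed customers. As soon as routes may contain $a\sqrt n$ customers, however small $a$ is, a constant relative gap appears, and no choice of $p$ removes it.

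The closest earlier result concerns the traveling salesman problem. Answering a question of Goemans and Bertsimas [6], Frieze and Pegden [5] showed that the Held–Karp bound is not asymptotically tight on random points. Pegden and Sevekari [14] extended this to comb inequalities of bounded size. We borrow their idea that a small configuration with a fractional advantage occurs linearly often. Small Euclidean instances with an SP gap are also known from work on cost allocation [3].

Those arguments do not transfer directly. If the routes that enter a configuration have total weight one, each must serve all of its customers, and the SP relaxation gains nothing there. A gain requires several different routes nearby, and these routes must value their capacity almost equally. Too many such routes destroy the gain, since each can collect one customer almost for free. The main difficulty is to control these effects when $Q$ has order $\sqrt n$, where local travel and travel to the depot have comparable costs. We do so through the dual variables of a penalized master problem.

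The paper is organized as follows. Section 2 gives the formulations and the main result, and Section 3 collects geometric tools. Section 4 treats capacities of order $\sqrt n$, and Section 5 treats larger ones. Section 6 completes the proof and derives the bound on branch-and-price trees.

## 2 Formulations and main result

### 2.1 Set partitioning and $p$-step formulations

Let $X$ be a finite set of unit-demand customers in the plane, and let $d_i$ be the distance from customer $i$ to the depot $o$. We write $T(P)$ for the length of a shortest closed tour through a finite set $P$, with $T(P)=0$ if $|P|\le1$. For a vector $u$, we write $u(P)=\sum_{i\in P}u_i$.

A route is a set $r\subseteq X$ with $|r|\le Q$, and its cost is $c(r)=T(r\cup\{o\})$. The fleet is unlimited. The SP relaxation is

$$z_{SP}=\min\Big\{\sum_r c(r)\lambda_r:\ \sum_{r\ni i}\lambda_r=1\ \ (i\in X),\ \ \lambda\ge0\Big\}.$$

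We call $\lambda_r$ the *weight* of $r$. Requiring integer weights gives the optimal value $z_{IP}$ of the CVRP. Let $z_{RC}$ be the value of the relaxation after adding

$$\sum_{r:\,r\cap U\ne\emptyset}\lambda_r\ge\lceil |U|/Q\rceil\qquad(U\subseteq X).\tag{2.1}$$

These constraints imply the usual rounded capacity inequalities.

The $p$-step formulation has a variable for each feasible path with $p$ arcs, and for each shorter path that starts at the depot. The paths are joined by flow conservation and load constraints. Let $z_p$ be the value of its relaxation. We need only the following fact [13, Propositions 3.1 and 3.4 and their proofs]: cutting the routes of a fractional SP solution gives a feasible $p$-step solution with the same arc flows and cost, and $z_{n+1}=z_{SP}$. Thus

$$z_p\le z_{SP}\le z_{RC}\le z_{IP}\qquad(1\le p\le n+1).$$

### 2.2 Random instances

Let the depot be a fixed point of the plane, and let the $n$ customers be independent and uniform in the unit square.

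**Theorem 2.1.** *For every $a>0$ there is a $\gamma>0$, depending only on $a$ and the depot, with the following property. For all sufficiently large $n$ and every integer $Q\ge a\sqrt n$, with probability at least $1-e^{-\gamma n}$,*

$$z_p\le z_{SP}\le z_{RC}\le(1-\gamma)\,z_{IP}\qquad\text{for all }p.$$

**Corollary 2.2.** *For any sequence of capacities $Q=Q(n)$, the ratio $z_{SP}/z_{IP}$ tends to $1$ in probability if and only if $Q=o(\sqrt n)$.*

From now on we multiply all distances by $\sqrt n$. The customers then lie in $S=[0,\sqrt n]^2$, and $d_i=O(\sqrt n)$. In Sections 4 and 5, $X$ is a Poisson process of intensity one on $S$. The letter $C$ denotes constants independent of $n$, whose values may change.

## 3 Geometric tools

A set $P$ in a square of side $s$ satisfies $T(P)\le Cs\sqrt{|P|}$ [4]. For any set $P$ of customers, the radial bound and tour partitioning [7] give

$$\frac2Q\sum_{i\in P}d_i\le z_{SP}(P)\le z_{IP}(P)\le T(P)+\frac2Q\sum_{i\in P}d_i+C\sqrt n.\tag{3.1}$$

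In particular, if $Q\ge a\sqrt n$, then

$$z_{IP}(P)\le C\big(\sqrt{n|P|}+|P|\big).\tag{3.2}$$

The next statement is the standard patching argument, which goes back to Karp [8].

**Proposition 3.1.** *Let a closed polygonal walk meet a square $q$ of side $s$. Let $\ell$ be its length in the interior of $q$, and let $P$ be a finite set of points of $q$ that it visits. Then $T(P)\le\ell+6s$. Moreover, the interior part can be replaced by the boundary of $q$, giving a closed walk that is shorter by at least $\ell-6s\ge T(P)-12s$.*

**Proof.** Add the boundary to either the inside part or the outside part. The result is connected, and its odd-degree vertices lie on the boundary. Doubling at most half of the boundary makes it Eulerian. $\square$

Define the *gain* of a finite set $U$ as the maximum of

$$T(U)-\tfrac12\big(T(U_1)+T(U_2)+T(U_3)\big)$$

over triples of subsets that cover each point of $U$ exactly twice. The gain is continuous in the points and scales linearly. The following construction is a form of the familiar $4/3$ example for the subtour relaxation.

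**Proposition 3.2.** *The open unit square contains finite sets of arbitrarily large gain.*

**Proof.** Take a hexagonal tiling with edge length $t$, in general position, and let $H$ be the part of its edges inside the square. Write $|H|$ for its length. Deleting the edges of one of the three directions leaves a union $H_j$ of zigzag paths that end on the boundary. Each edge belongs to two of the sets $H_j$. As in Proposition 3.1, every finite subset of $H_j$ has a tour of length at most $|H_j|+6$. Hence any finite $U\subset H$ that avoids the vertices has gain at least $T(U)-|H|-9$.

Let such sets $U$ increase to a dense subset of $H$. A subsequence of their optimal tours converges uniformly to a closed curve that contains $H$ and has length at most $\lim T(U)$.

Consider the disjoint open discs of radius $t/2$ around the vertices at distance more than $t$ from the boundary. In each disc, the curve meets every concentric circle at least three times. For almost every radius the number of meetings is even or infinite, and so it is at least four. The curve therefore has length at least $2t$ in the disc, whereas $H$ has length $3t/2$ there. There are $\Omega(t^{-2})$ discs, so $\lim T(U)\ge|H|+\Omega(1/t)$. Now let $t\to0$. $\square$

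## 4 Capacities of order $\sqrt n$

**Proposition 4.1.** *For fixed $0<a<b$, we have $\mathbb E[z_{IP}-z_{SP}]=\Omega(n)$ uniformly for $a\sqrt n\le Q\le b\sqrt n$.*

The proof occupies this section. We assume, for a contradiction, that $\mathbb E[z_{IP}-z_{SP}]=o(n)$ along a sequence of values of $n$ with capacities in this range.

We first assign to each route a marginal price of capacity. We then show that the assumption forces the routes of lowest price to stay away from each other. Finally, we use this separation to construct a route of negative reduced cost.

### 4.1 A penalized master problem

For a set $U$ of customers, put $\alpha_U(r)=T(r\cap U)+2\operatorname{diam}U$ if $r$ meets $U$, and $\alpha_U(r)=0$ otherwise. Define

$$\operatorname{viol}(U,\lambda)=T(U)-\sum_r\alpha_U(r)\lambda_r .$$

Two tours within $U$ can be merged at cost at most $2\operatorname{diam}U$. Hence every integer solution satisfies $\operatorname{viol}(U,\lambda)\le0$.

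Let $m=m(n)$ tend to infinity slowly. Let $V(\lambda)\ge0$ be the largest total violation of a family of disjoint sets, each of size and diameter at most $m$. We now allow routes of any size, and set

$$w=n^{1/4},\qquad \varphi(k)=\frac{((k-Q)^+)^2}{w},\qquad \pi(r)=\varphi'(|r|)\ge0 .$$

We call $\pi(r)$ the *price* of $r$. For positive or negative $j$,

$$|\varphi(|r|+j)-\varphi(|r|)-j\pi(r)|\le j^2/w.\tag{4.1}$$

For a customer set $Y$, define

$$L(Y)=\min\Big\{\sum_r\big(c(r)+\varphi(|r|)\big)\lambda_r+m^{-3}V(\lambda):\ \sum_{r\ni i}\lambda_r=1\ (i\in Y),\ \lambda\ge0\Big\}.$$

Clearly $L\le z_{IP}$. For each $Y$ we fix, measurably, an optimal primal and dual solution.

The dual solution consists of customer values $u_i$ and a convex combination of the families in the definition of $V$. Let $\beta_U$ be $m^{-3}$ times the total coefficient of the families containing $U$, and let $h(r)=\sum_U\beta_U\alpha_U(r)$. Duality gives

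$$u(r)\le c(r)+\varphi(|r|)-h(r)\quad\text{for all }r,\text{ with equality if }\lambda_r>0,\tag{4.2}$$

$$L(Y)=u(Y)+\sum_U\beta_UT(U).\tag{4.3}$$

Adding one customer to $r$ increases $h(r)$ by an amount between $0$ and $2m^{-2}$. Applying (4.2) to $r$ and $r\setminus P$, we obtain, for $\lambda_r>0$ and $P\subseteq r$ of bounded size,

$$u(P)\ge c(r)-c(r\setminus P)+|P|\,\pi(r)-o(1).\tag{4.4}$$

In particular $u_i\ge\pi(r)-o(1)$ for $i\in r$. Together with (3.2) and (4.3), this gives $\mathbb E\sum_{i\in X}u_i^+=O(n)$.

Let $\Lambda=\sum_r\lambda_r(|r|-Q)^+$ be the total overload for the instance $X$. For $y\ge0$ we have $y\le\varepsilon Q+y^2/(\varepsilon Q)$, and so

$$\Lambda\le\varepsilon|X|+\frac{wL}{\varepsilon Q}.$$

Taking $\varepsilon=n^{-1/8}$ gives $\mathbb E\Lambda=O(n^{7/8})$.

Remove the excess customers from every overloaded route. This leaves coverage deficits $y_i\in[0,1]$ with sum $\Lambda$. Serve the sets $\{i:y_i>t\}$ using (3.2), and average over $t\in[0,1]$. We obtain a feasible SP solution, and therefore

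$$m^{-3}V(\lambda)\le z_{IP}-z_{SP}+C(\sqrt{n\Lambda}+\Lambda).$$

The expectation of the right side is $o(n)$, with a bound independent of $m$. If $m$ grows slowly enough, then

$$\mathbb EV(\lambda)=o(n).\tag{4.5}$$

### 4.2 The solution seen from a random point

Let $x$ be uniform in $S$. Let $g_1,g_2,\ldots$ be random finite sets, each having $k\ge1$ points with probability $2^{-k}$, the points being standard Gaussian. All these choices are independent. For a finite set $J$ of indices, put

$$X_J=X\cup\bigcup_{j\in J}(x+g_j).$$

We pass to a limit in which all these instances can be compared. Fix a non-principal ultrafilter on our sequence of values of $n$. Loeb's construction [10] gives a countably additive probability measure on sequences of outcomes, with two properties:

- For events $E_n$, the event that $E_n$ occurs for ultrafilter-most $n$ has probability $\lim\mathbb P(E_n)$.
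- Every null set is contained in events of this kind with arbitrarily small probability.

Until the end of Section 4.3, limits and $o(1)$ terms refer to the ultrafilter, and "almost surely" refers to this measure. A customer is *near $x$* if its distance from $x$ has a finite limit. A choice among boundedly many possibilities may be regarded as independent of $n$.

We use two facts about the added sets. First, almost surely every finite configuration is approximated arbitrarily well by infinitely many of the $g_j$.

Second, there is a *transfer principle*: a property that holds almost surely for $(X,x)$ holds almost surely for every $(X_J,x)$. Indeed, the added points lie in $S$ with probability tending to one. Given that there are $k$ of them, the Mecke formula [9] bounds the density of $(X_J,x)$ relative to $(X,x)$, on that event, by $(\sum_{i\in X}\psi(i-x))^k$, where $\psi$ is the Gaussian density. This quantity has bounded second moment, so the principle follows from the Cauchy–Schwarz inequality.

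For rational $t$, using the optimal solution of $X_J$, define

$$M_J(t)=\sup_R\ \lim\ \sum\{\lambda_r:\ \pi(r)\le t,\ r\text{ has a customer within distance }R\text{ of }x\}.$$

**Proposition 4.2.** *There is an absolute constant $C_0\ge1$ such that, almost surely, every $X_J$ has the following properties.*

1. *Each fixed ball around $x$ lies in $S$, avoids the depot, and contains boundedly many customers, whose values $u_i$ are bounded. For all large $\ell$, a curve of length at most $\ell$ starting at $x$ has at most $C_0\ell$ customers within distance $1$.*
2. *Every finite set $U$ of customers near $x$ has $\operatorname{viol}(U,\lambda)\le o(1)$.*
3. *Let $D_i=\sum_{r\ni i}\lambda_r\big(c(r)-c(r\setminus\{i\})\big)$. For some $\varepsilon>0$ and infinitely many integers $R$, at least $R^2$ customers within distance $R$ of $x$ have $D_i\ge\varepsilon$.*
4. *If $M_J(t)>0$, then for some $\varepsilon>0$ and infinitely many integers $R$,*
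$$\sum_{r:\,\pi(r)\le t}\lambda_r\,|r\cap B(x,R)|\ge\varepsilon R^{3/2}.$$

**Proof.** By the transfer principle, it suffices to consider $X$.

(1) The first sentence follows from the uniform choice of $x$ and the bound $\mathbb E\sum u_i^+=O(n)$. The unit neighborhood of a curve as stated is covered by a connected set of $\lceil C\ell\rceil$ unit grid squares containing $x$. There are $e^{O(\ell)}$ such sets. For large $C_0$, the Poisson tail bound and the Borel–Cantelli lemma give the second sentence.

(2) Fix $R$ and $\varepsilon$. Consider the points $x$ for which $B(x,R)$ contains a set of at most $R$ customers with violation at least $\varepsilon$. A maximal $3R$-separated collection of these points yields disjoint violated sets. For large $n$, the points in question therefore occupy area at most $CR^2V(\lambda)/\varepsilon$. Now apply (4.5).

(3) Fix $\zeta>0$. The weighted length of all routes has expectation $O(n)$. For large $\rho$, all but $\zeta n$ customers $i$, in expectation, therefore have this property: on routes of total weight at least $1/2$, both neighbors of $i$ are customers within distance $\rho$.

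For such a customer, $2D_i$ is at least the minimum of $|i-j|+|i-k|-|j-k|$ over pairs of other customers within distance $\rho$. Three Poisson points are almost surely not collinear. Thus, for small $\varepsilon$, at most $2\zeta n$ customers have $D_i<\varepsilon$ in expectation.

For each large $R$, the assertion about $B(x,R)$ now holds with probability $1-O(\zeta)$. It therefore holds for infinitely many $R$ with probability $1-O(\zeta)$. Let $\zeta\to0$.

(4) Fix rational $t,\varepsilon,\rho$. Let $Z$ consist of the customers covered with weight at least $\varepsilon$ by routes of price at most $t$. Suppose that $Z$ meets $B(x,\rho)$ but has fewer than $R^{3/2}$ points in $B(x,R)$, where $R\ge2\rho$. Then $x$ is within distance $\rho$ of a point of $Z$ whose square, in a grid of side $R/4$, contains fewer than $R^{3/2}$ points of $Z$.

There are $O(nR^{-1/2})$ such points, so this event has probability $O(\rho^2R^{-1/2})$. The probability that it occurs for all large $R$ is zero. Finally, $M_\emptyset(t)>0$ implies that $Z$ meets $B(x,\rho)$ for some $\varepsilon$ and $\rho$. $\square$

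Define two price levels:

$$\mu=\inf\{t: M_J(t)>0\text{ for some }J\},\qquad \nu=\inf\{t:M_J(t)>2\text{ for some }J\}.$$

Thus $\mu$ is the lowest price that any local addition of customers can attract to $x$. The level $\nu$ is the lowest price at which routes of total weight more than two can be attracted. By (4.4) and Proposition 4.2(1), $0\le\mu<\infty$.

### 4.3 Inserting a fractional configuration

For $0<\eta\le1$, call $X_J$ *$\eta$-rich* if, for arbitrarily large $N$, there are a set $I$ of customers near $x$ and positive integers $b_i$ such that

$$\sum_{i\in I}b_i=N,\qquad \lim u_i\ge\mu+\eta b_i\quad(i\in I),\qquad \lim T(I\cup\{x\})\le N/\eta .$$

A route of price close to $\mu$ that passes such customers without serving them has positive reduced cost. This limits the number of routes that a new configuration can attract.

**Proposition 4.3.** *For each $\eta$ there is a $\delta(\eta)>0$ such that, almost surely, if some $X_J$ is $\eta$-rich, then $\nu\ge\mu+\delta(\eta)$.*

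**Proof.** Put $s=\eta/40$ and $G=4/\eta+C_0+2$. By Proposition 3.2, an open square of side $s$ contains a set $\Gamma$ of gain greater than $G$. Let $K=|\Gamma|$. Suppose that $Y=X_J$ is $\eta$-rich and that $M_{J'}(t)>2$. We prove that $t\ge\mu+1/K$.

*The configuration.* Take $I$ and $b_i$ with $N$ large, and consider the grid of side $s$ anchored at $x$. We build a set $F$ of grid squares by performing the following step $b_i$ times for each $i\in I$. If the square containing $i$ is not in $F$, add it. Otherwise, add a new square that shares a side with the component of $F$ containing $i$.

At the end $|F|=N$, and the number of squares in each component equals the sum of $b_i$ over the customers of $I$ in it. There is a closed walk through $x$ and the centers of all squares of $F$, of length at most $N/\eta+4sN+o(1)\le2N/\eta$. By Proposition 4.2(1), these squares contain at most $2C_0N/\eta$ customers of $Y$.

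Choose $l\notin J\cup J'$ so that $x+g_l$ consists of one slightly perturbed copy $U_q$ of $\Gamma$ inside each $q\in F$, each of gain greater than $G$. Let $Y'=X_{J\cup\{l\}}$. We estimate $L(Y')-L(Y)$ in two ways.

*Upper bound.* Suppose that we add or delete boundedly many customers in a solution, leaving the other customers on their routes. Then $V$ increases by $O(m^2)$, so the penalty $m^{-3}V$ increases by $o(1)$. Deletions do not increase $c$ or $\varphi$. Placing the added customers on the routes that serve a fixed customer near $x$ shows, by (4.1), that $L(X_{J'})\le L(Y)+O(1)$.

In the solution of $X_{J'}$, select three portions of weight $1/2$ from the routes of price at most $t$ that visit a customer near $x$, splitting weights if necessary. Give the three portions the three subsets that realize the gain of each $U_q$. The travel needed to connect these subsets has weighted length at most

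$$\tfrac32(2N/\eta+2sN)+O(1)\le4N/\eta+O(1).$$

The capacity penalty increases by at most $tNK+o(1)$. Exchanging $X_{J'}\setminus Y$ for $Y\setminus X_{J'}$ costs $O(1)$. Hence

$$L(Y')-L(Y)\le\sum_{q\in F}T(U_q)+N(tK-G+4/\eta)+O(1),\tag{4.6}$$

where the last term is independent of $N$.

*Lower bound.* Let $\lambda'$ be the optimal solution of $Y'$, and let $u,\beta,h$ belong to $Y$. For a route $r'$, put $r=r'\cap Y$ and

$$\Delta(r')=c(r')+\varphi(|r'|)-u(r)-h(r).$$

Since $m^{-3}V(\lambda')\ge\sum_U\beta_U\operatorname{viol}(U,\lambda')$, equation (4.3) gives

$$L(Y')-L(Y)\ge\sum_{r'}\lambda'_{r'}\Delta(r').$$

If $r'=r$, then $\Delta(r')\ge0$ by (4.2). Otherwise, suppose that $r'$ meets $k\ge1$ of the sets $U_q$ and contains $j\ge k$ new customers. Let $f$ be the number of customers of $r$ in squares of $F$. We claim that

$$\Delta(r')\ge\sum_q\alpha_{U_q}(r')+j\min\{\pi(r'),\mu\}-sf-b(I\cap r)-o(1).\tag{4.7}$$

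Write $\Sigma=\sum_qT(r'\cap U_q)$, so that $\sum_q\alpha_{U_q}(r')\le\Sigma+3sk$. Apply Proposition 3.1 to the tour of $r'$ in each of the $k$ squares, and reconnect the old customers in those squares to the boundary. We obtain a closed walk through the depot, through $r$, and around the $k$ boundaries, of length at most

$$c(r')-\Sigma+12sk+sf.\tag{4.8}$$

If $\pi(r')\ge\mu+20s$, then (4.1), (4.2) and (4.8) give

$$\Delta(r')\ge\Sigma+8sk+j\mu-sf-o(1),$$

which implies (4.7).

Suppose instead that $\pi(r')<\mu+20s$. Consider the components of $F$ that contain the $k$ squares, and let $\kappa\ge k$ be their total number of squares. Let $A$ be the set of customers of $I\setminus r$ in these components. The walk can be extended to visit $A$ at additional cost at most $5s\kappa$. Since $\eta=40s$, richness gives

$$u(A)-|A|\pi(r')\ge20s\,b(A)-o(1)\ge20s\big(\kappa-b(I\cap r)\big)-o(1).$$

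Apply (4.2) to $r\cup A$, and use the monotonicity of $h$. We obtain

$$\Delta(r')\ge\Sigma-12sk+15s\kappa+j\pi(r')-sf-20s\,b(I\cap r)-o(1),$$

which again implies (4.7).

Now sum (4.7) with the weights $\lambda'$. The error terms are uniform, and the routes involved have total weight at most $NK$. By Proposition 4.2(2) for $Y'$, the first terms sum to at least $\sum_qT(U_q)-o(1)$. By the definition of $\mu$ and the nonnegativity of prices, the second terms sum to at least $NK\mu-o(1)$. The third and fourth terms subtract at most $C_0N$ and $N$, respectively. Thus

$$L(Y')-L(Y)\ge\sum_{q\in F}T(U_q)+N(\mu K-C_0-1)-o(1).$$

Compare this with (4.6), take the limit in $n$, and then let $N\to\infty$. The choice of $G$ gives $(t-\mu)K\ge1$. $\square$

The richness parameter may depend on the outcome. Applying Proposition 4.3 twice removes this dependence.

**Proposition 4.4.** *There is an absolute constant $\delta_0>0$ such that $\nu\ge\mu+\delta_0$ almost surely.*

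**Proof.** Averaging (4.4) over the routes through a customer $i$ near $x$ gives $u_i\ge\mu+D_i-o(1)$. The $R^2$ customers of Proposition 4.2(3), together with $x$, have a tour of length $O(R^2)$. Taking $b_i=1$, we see that $X$ is $\eta$-rich for some rational $\eta>0$. Hence $\nu>\mu$.

Choose a rational $t\in(\mu,\nu)$ and a set $J$ with $0<M_J(t)\le2$. Put $\eta_0=1/(4C_0)$. We show that $X_J$ is $\eta_0$-rich.

Take a large $R$ from Proposition 4.2(4). Routes of price below $\mu-\eta_0$ that have a customer in $B(x,R)$ have vanishing total weight. Hence some route $r$ of positive weight and price at least $\mu-\eta_0$ has at least $\varepsilon R^{3/2}/3$ customers in this ball.

Let $P$ be the customers of $r$ in the square of side $2R$ centered at $x$, and let $\ell=\lim T(P\cup\{x\})$. Proposition 4.2(1) gives $|P|\le C_0\ell$, so $\ell/R\to\infty$ as $R$ grows. By Proposition 3.1,

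$$c(r)-c(r\setminus P)\ge T(P)-24R\ge\ell-27R-o(1).$$

For large $R$, inequality (4.4) then gives

$$\sum_{i\in P}(\lim u_i-\mu-\eta_0)\ge\ell-27R-2\eta_0|P|\ge\ell/4 .$$

Put $b_i=\lfloor(\lim u_i-\mu)/\eta_0\rfloor$ and $I=\{i\in P:b_i\ge1\}$. Then $b(I)\ge\ell/(4\eta_0)\ge\ell$, while $\lim T(I\cup\{x\})\le\ell$. So $X_J$ is $\eta_0$-rich, and we may take $\delta_0=\delta(\eta_0)$. $\square$

### 4.4 A route of negative reduced cost

Let $t_0$ be the essential infimum of $\mu$, and fix a rational $t\in(t_0,t_0+\delta_0)$. By Proposition 4.4, $M_\emptyset(t)\le2$ almost surely. Some $M_J(t)$ is positive with positive probability. By the transfer principle, the same holds for $M_\emptyset(t)$.

Let $\mathcal A$ be the set of routes of positive weight and price at most $t$ in the solution of $X$. We have shown that $\mathbb E\sum_{r\in\mathcal A}\lambda_r|r|=\Omega(n)$. We have also shown that, for every fixed $R$, the routes of $\mathcal A$ with a customer in $B(x,R)$ have weight more than $3$ with vanishing probability.

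By a diagonal choice, there are constants $\gamma,\gamma'>0$ and a sequence of deterministic instances with the following properties.

- We have $|X|\le2n$ and $\Lambda=o(n)$.
- We have $\sum_{r\in\mathcal A}\lambda_r|r|\ge2\gamma n$, and at most $\gamma n$ customers have another customer within distance $\gamma'$.
- The square $S$ is divided into cells of side $R$, where $R\to\infty$ and $R\le\log n$. All but $o(n)$ customers lie in *regular* cells. A cell is regular if it has at most $2R^2$ customers and the routes of $\mathcal A$ that serve it have total weight at most $3$.

We show that this is impossible. The routes of $\mathcal A$ would have to resemble a partitioned tour, with long radial legs that serve almost no customers. The idea of improving such a solution by collecting customers along these legs appears in the analysis of tour partitioning by Mathieu and Zhou [11].

Put $v_i=u_i-2d_i/Q$. By (4.2), $u(r)\le c(r)$ whenever $|r|\le Q$. Hence (3.1) and (3.2) give, for every $P\subseteq X$,

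$$v(P)\le T(P)+C\sqrt n,\qquad u(P)\le C\sqrt{n|P|}.\tag{4.9}$$

A *piece* is a nonempty intersection $P$ of a route $r\in\mathcal A$ with a regular cell. Give it weight $\lambda_P=\lambda_r$, and put $e(P)=v(P)-T(P)$. The pieces have total weight at most $3n/R^2$.

*Step 1: $\sum_P\lambda_P|e(P)|=o(n)$.* Suppose that $r\in\mathcal A$ has $k\ge1$ pieces, with union $r^\circ$, and let $d$ be the largest $d_i$ in $r^\circ$. By Proposition 3.1, the tour of $r$ has length at least $T(P)-6R$ in the cell of each piece $P$. It also meets every circle of radius less than $d$ around the depot at least twice. The circles that meet the $k$ cells have radii of total measure at most $2Rk$. Therefore

$$c(r)\ge\sum_{P\text{ of }r}T(P)+2d-CRk.$$

Equality in (4.2) gives $u(r)\ge c(r)-2m^{-2}|r|$. Since $d/Q=O(1)$, it follows that

$$\sum_{P\text{ of }r}e(P)\ge-u(r\setminus r^\circ)-2m^{-2}|r|-CRk-C(|r|-Q)^+.$$

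Sum with weights $\lambda_r$, and apply (4.9) to the customers outside regular cells that have $u_i>0$. This gives $\sum_P\lambda_Pe(P)\ge-o(n)$.

Next choose, in each cell, a piece with the largest positive value of $e$, if there is one. Their tours can be joined at cost $O(n/R)$. By (4.9), their values of $e$ sum to $o(n)$. Each cell carries weight at most $3$, so $\sum_P\lambda_Pe(P)^+=o(n)$. This completes Step 1.

*Step 2: selecting pieces.* If $|P|\ge2$, then $T(P)$ is at least the sum of the nearest-neighbor distances of its customers. Hence $\sum_P\lambda_PT(P)=\Omega(n)$. Also, $T(P)\le CR\sqrt{|P|}\le CR^2$. By Step 1, we can select one piece in each of $\Omega(n/R^2)$ cells so that, for a constant $\eta>0$,

$$v(P)\ge4\eta R^2,\qquad \eta R^2\le|P|\le2R^2,\qquad |e(P)|=o(R^2)\ \text{ uniformly}.$$

Call a customer of a selected piece *valuable* if $v_i\ge\eta$. The valuable customers of $P$ have total $v$-value at least $2\eta R^2\ge\eta|P|$.

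Group the selected cells, according to their centers, into square blocks of side $Bn^{1/4}$. Call a block *full* if its selected pieces contain at least $Q$ customers. The other blocks contain $O(n/B^2)$ such customers in total, and any one block contains $O(B^2\sqrt n)$. For a large constant $B$, there are therefore $\Omega(\sqrt n)$ full blocks. Discard the $o(\sqrt n)$ blocks within distance $n^{0.45}$ of the depot.

*Step 3: building the route.* Fix a small $\varepsilon>0$. Divide the plane around the depot into sectors of angle $(1+o(1))n^{-1/8}$ and annuli of width $\varepsilon\sqrt n$. One of the resulting regions contains the centers of $\Omega(\varepsilon n^{3/8})$ full blocks. Let $\mathcal B$ be the one farthest from the depot, with center at distance $d$.

The valuable customers in the other full blocks of this region have total $v$-value $\Omega(\varepsilon n^{7/8})$. They lie in a sector of angle $2n^{-1/8}$, at distances between $d-2\varepsilon\sqrt n$ and $d+o(\sqrt n)$. Hence some subsector of angle $\varepsilon/\sqrt n$ contains a set $A$ of them with $v(A)=\Omega(\varepsilon^2\sqrt n)$. If $|A|>Q$, keep only $Q$ of them. This preserves the last estimate because each has value at least $\eta$.

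Add whole selected pieces of $\mathcal B$ to $A$ for as long as the capacity permits. We obtain a route $r^*$ with $Q-2R^2\le|r^*|\le Q$. Visit $A$ in order of distance from the depot, then visit the added pieces, and return. There are $O(\sqrt n/R^2)$ added pieces, all within a square of side $O(n^{1/4})$, so their tours can be joined at cost $O(\sqrt n/R)$. With sums over the added pieces,

$$c(r^*)\le2d+C\varepsilon|A|+\sum_PT(P)+o(\sqrt n).$$

On the other hand, the identity $u_i=v_i+2d_i/Q$ and the bounds on $e(P)$ give

$$u(r^*)\ge2d-\frac{4\varepsilon}{a}|A|+v(A)+\sum_PT(P)-o(\sqrt n).$$

Here $C$ does not depend on $\varepsilon$, and $|A|\le v(A)/\eta$. For small $\varepsilon$, we conclude that

$$u(r^*)-c(r^*)\ge v(A)/2-o(\sqrt n)>0 .$$

This contradicts (4.2) and proves Proposition 4.1. $\square$

## 5 Larger capacities

When $Q$ is much larger than $\sqrt n$, an optimal solution may have too few routes for the preceding argument. We show instead that a tour can be split into two tours that run near each other in many places, at arbitrarily small cost per place.

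Divide $S$ into cells of side $R\in[R_0,2R_0]$, where $R_0$ is a large absolute constant. A cell is *good* if it contains between $1$ and $2R^2$ customers.

With high probability, there are at least $\sqrt n/(2R)$ disjoint top-to-bottom chains of side-adjacent good cells, and as many left-to-right chains. Indeed, otherwise Menger's theorem gives a transverse chain of $k\ge\sqrt n/R$ cells, with diagonal steps allowed, at least half of which are not good. For large $R_0$, a union bound over the at most $\sqrt n\,8^k$ chains of each length excludes this.

A *pair* consists of two closed polygonal walks in $S$ that together visit all customers. A cell is *shared* if both walks come within distance $2R$ of its center.

**Proposition 5.1.** *For every $\kappa>0$ there is a $\gamma>0$ such that, with high probability, some pair satisfies*

$$\text{total length}-\kappa\cdot\#\{\text{good shared cells}\}\le T(X)-\gamma n.$$

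**Proof.** Fix an optimal tour of $X$ and a small $\tau>0$. Choose $\rho$ so that, with high probability, the points of $S$ at distance more than $\rho$ from $X$ occupy area at most $\tau^2n/8$. We may assume $T(X)\le Cn$. Let $\sigma>0$ be much smaller than $\tau^2/\rho$.

*Finding crossings.* We extract polygonal paths one at a time. A path may follow a previously unused tour edge at $\sigma$ times its length. It may also make a straight *jump* between any two points of $S$ at full length. We claim that, as long as the used edges have length at most $\sigma n$, some path of cost less than $\tau\sqrt n$ joins two opposite sides of $S$.

Suppose not. Let $f_1(z)$ and $f_2(z)$ be the least costs of reaching $z$ from the left side and from the bottom side. Both functions are $1$-Lipschitz. By the Poincaré–Miranda theorem, the image of $f=(f_1,f_2)$ contains $[0,\tau\sqrt n]^2$.

The images of the customers, taken in tour order, form a polygon of length at most $C\sigma n$. Hence the points within distance $\rho$ of $X$ have an image of area at most $C\rho\sigma n+C\rho^2$. The remaining points have an image of area at most $\tau^2n/4$. The sum is less than $\tau^2n$, a contradiction.

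Each extracted path may be assumed not to repeat an edge, and it uses tour edges of length at most $\tau\sqrt n/\sigma$. We therefore obtain $k=\Omega(\sqrt n)$ paths in the same direction, say from left to right. They share no tour edge, and their jumps have total length at most $\tau k\sqrt n$.

*Forming the pair.* Consider the graph formed by the tour edges outside these $k$ paths and a second copy of every jump. Its odd-degree vertices lie on the boundary of $S$, and each of its components touches one of the paths. Attach each component to one path that it touches. This gives $k$ connected *groups* that cover all customers.

Color the groups red or blue, independently and uniformly. Adding the boundary of $S$ as in Proposition 3.1 turns each color class into a closed walk. The resulting pair has length at most

$$T(X)+2\tau k\sqrt n+12\sqrt n.$$

*Counting shared cells.* Take a top-to-bottom chain of good cells. Call two consecutive cells a *link*, and call a link *mixed* if it meets at least two groups.

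Each of the $k$ paths meets the polygonal line through the centers of the chain, extended to the top and bottom of $S$. It therefore has length at least $R/2$ in some link. By Proposition 3.1 and optimality, the tour has length at most $6R+2R^3$ in a good cell. Thus a link accounts for at most $C(1+\ell)$ paths, where $\ell$ is the length of the jumps in it.

Consecutive unmixed links have a customer in common, so they meet the same group. A maximal run of unmixed links therefore accounts for at most one path. It follows that

$$k\le1+C\cdot\#\{\text{mixed links}\}+C\cdot(\text{length of jumps in the chain}).$$

Sum over the disjoint chains. For small $\tau$, there are at least $k\sqrt n/C$ mixed links, with $C$ independent of $\tau$. Each meets both colors with probability at least $1/2$, and then its cells are shared. So some coloring has at least $k\sqrt n/C$ good shared cells. Choosing $\tau$ small compared with $\kappa$ proves the statement. $\square$

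**Proposition 5.2.** *There is a constant $b$ such that $\mathbb E[z_{IP}-z_{SP}]=\Omega(n)$ uniformly for $Q\ge b\sqrt n$.*

**Proof.** Let $G$ be a constant much larger than $R_0^3$. Call a cell *special* if its customers have gain at least $G$. A special cell is not good. By Proposition 3.2, each cell is special with probability at least some $\eta>0$.

Put $\kappa=\min\{1,\eta G/4\}$. For a pair, let $N_1$ and $N_2$ count the good shared cells and the special shared cells, respectively. Define

$$H(X)=\inf_{\text{pairs}}\ \big(\text{total length}-\kappa N_1-\tfrac G2N_2\big).$$

For each $X$, fix a pair whose value is within $1$ of the infimum. We always have $H(X)\le T(X)$, so Proposition 5.1 gives $\mathbb EH(X)\le\mathbb ET(X)-\Omega(n)$.

Suppose that a cell $q$ is good and shared for $X$. Let $X'$ agree with $X$ outside $q$, and suppose that $q$ is special in $X'$, with customer set $U$. We claim that $q$ is shared for $X'$.

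Attaching a tour of $U$ to one of the walks for $X$ gives

$$H(X')\le H(X)+T(U)+6R+2-G/2 .$$

If $q$ is not shared for $X'$, then one walk serves all of $U$. Apply Proposition 3.1 to that walk in $q$, and connect the customers of $X\cap q$ to the boundary. All shared cells remain shared, because the walk now contains the boundary of $q$. Hence

$$H(X)\le H(X')-T(U)+12R+2R^3+1 .$$

The two inequalities contradict the choice of $G$, which proves the claim. Obtain $X'$ by resampling $q$ independently, and sum over cells. We get $\mathbb EN_2\ge\eta\,\mathbb EN_1$.

We now construct a fractional solution. In every special shared cell, with customer set $U$, apply Proposition 3.1 to each walk that meets the cell. This saves at least $T(U)-27R$. Make two copies of each resulting walk, and give each copy weight $1/2$. To three of the four copies, attach the three subsets that realize the gain of $U$, at connection cost at most $6R$ each. The net saving per cell is at least $G-36R\ge3G/4$.

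Assign each customer to exactly two copies that visit it, and apply (3.1) to each copy. Since $\kappa\,\mathbb EN_1\le(G/4)\,\mathbb EN_2$, we obtain

$$\mathbb Ez_{SP}\le\mathbb EH(X)+Cn^{3/2}/Q+C\sqrt n .$$

As $z_{IP}\ge T(X)$, the statement follows for large $b$. $\square$

## 6 Proof of the main result and consequences for branch-and-price

We first show that the capacity inequalities have only a lower-order effect.

**Proposition 6.1.** *Fix $a>0$ and let $Q\ge a\sqrt n$. For large $n$, every instance in $S$ with between $n/2$ and $n$ customers satisfies $z_{RC}\le z_{SP}+Cn^{3/4}$.*

**Proof.** A uniformly random set of $\lfloor a\sqrt n\rfloor$ customers meets any given $U$ with $|U|>Q$ with probability at least $\theta=1-e^{-a^2/2}$. Spread a total weight of $1/\theta$ uniformly over these sets. This costs $O(n^{3/4})$ and covers each customer by the same amount $\rho=O(n^{-1/2})$.

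Put $Q'=\lfloor(1-\rho)Q\rfloor$. In an optimal SP solution, replace each route $r$ with $|r|>Q'$ by its subsets of size $Q'$, with equal weights summing to $\lambda_r|r|/Q'$. The cost grows by a factor of at most $Q/Q'=1+O(n^{-1/2})$. Multiply all weights of this solution by $1-\rho$, and add the sets from the first paragraph.

For $|U|>Q$, the routes that meet $U$ now have weight at least

$$(1-\rho)|U|/Q'+1\ge|U|/Q+1.$$

For $|U|\le Q$, constraint (2.1) follows from the partitioning equations. $\square$

**Proof of Theorem 2.1.** By Propositions 4.1 and 5.2, the gap $z_{IP}-z_{SP}$ has expectation $\Omega(n)$ in the Poisson model, uniformly for $Q\ge a\sqrt n$.

Both optimal values are monotone and subadditive in the customer set. By (3.2), adding or deleting $k$ customers changes the gap by at most $C(\sqrt{nk}+k)$. The Poisson sample and the sample of exactly $n$ points can be coupled to differ in $O(\sqrt n)$ customers in expectation. Thus the expected gap is $\Omega(n)$ for $n$ points as well.

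For concentration we follow Rhee [15]. By the bounded differences inequality [12], the sample lies within Hamming distance $\varepsilon n$ of any given event of probability at least $1/2$, except with probability $e^{-\Omega(\varepsilon^2n)}$. Up to an exception of this probability, the gap is therefore within $C\sqrt\varepsilon\,n$ of its median.

Since $0\le z_{IP}-z_{SP}\le Cn$, the median is $\Omega(n)$. Hence the gap is $\Omega(n)$ with probability $1-e^{-\Omega(n)}$. Proposition 6.1 and the bound $z_{IP}\le Cn$ complete the proof. $\square$

**Proof of Corollary 2.2.** By (3.1), the gap is always $O(n)$, while $z_{SP}=\Omega(n^{3/2}/Q)$ with high probability. So the ratio tends to one if $Q=o(\sqrt n)$. Otherwise, Theorem 2.1 applies along a subsequence. $\square$

Consider now a binary branch-and-price tree in which every branching fixes an arc between two customers to zero or one. Each node uses a $p$-step relaxation or the SP relaxation, possibly with rounded capacity inequalities. A node is a leaf only if its relaxation is infeasible or has value at least $z_{IP}$.

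**Corollary 6.2.** *Under the assumptions of Theorem 2.1, with probability $1-e^{-\Omega(n)}$, every such tree has $2^{\Omega(\sqrt n)}$ leaves.*

**Proof.** We descend the tree while maintaining a set $D$ of customers, together with routes of one or two customers that serve $D$. Initially $D$ is empty.

If the branching arc has an end in $D$, we follow the child that agrees with these routes. Otherwise, call the branching *free*, and add both ends $i,j$ to $D$. We may then follow either child, serving $i$ and $j$ consecutively on one route or separately on two routes.

After $k$ free branchings, the routes for $D$, together with any fractional solution for $X\setminus D$, satisfy all branching decisions. If both parts satisfy (2.1), so does their union, because rounding up is subadditive. By Proposition 6.1, for $k\le n/4$ the value of the node is at most

$$z_{SP}+Cn^{3/4}+Ck\sqrt n.$$

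By Theorem 2.1, this is less than $z_{IP}$ for all $k\le\gamma'\sqrt n$, where $\gamma'>0$ is a constant. None of these nodes is a leaf, so the tree has at least $2^{\lfloor\gamma'\sqrt n\rfloor}$ leaves. $\square$

## 7 Conclusions

For uniformly distributed unit-demand customers and an unlimited fleet, the SP relaxation is asymptotically tight exactly when $Q=o(\sqrt n)$. The difficulty of long routes is therefore not only a difficulty of pricing. Even with exact pricing and all rounded capacity inequalities, a constant relative gap remains from capacity $a\sqrt n$ onward, for every length of partial paths.

The proof gives no numerical value for this gap, so it does not predict the gap on instances of practical size. It also does not cover comb inequalities, subset-row inequalities, or a binding limit on the fleet. For $Q=o(\sqrt n)$, inequality (3.1) bounds the relative gap by $O(Q/\sqrt n)$, and we leave open whether this is its true order.
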